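# A SHORT PROOF OF THE EXACT PENALTY THEOREM FOR GENERALIZED BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Zhu, and Zhu proved that a uniform parametric error bound is an exact penalty for a generalized bilevel program whose objective is continuous and is Lipschitz in the lower level variable, uniformly in the upper level variable. We obtain the local and global assertions of their theorem, together with both converses, from one observation: a point whose objective value lies below the optimal value is the center of a ball, of explicit radius, that contains no lower level solution. The proof needs no nearest points, no sequences, no partial calmness, and no separate treatment of small and large residuals. As in the original theorem, the local converse concerns minimizers over a fixed neighborhood of the given solution.

**Key words.** generalized bilevel programming, exact penalization, uniform parametric error bounds, partial calmness

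**AMS subject classifications.** 90C30, 90C33, 49J52

## 1. Introduction

The subject of this note is the *generalized bilevel programming problem*

$$\text{GBLP}\qquad \text{minimize } f(x,y)\qquad\text{subject to } x\in X,\ y\in S(x),$$

in which $X\subset R^n$ and

$$U(x)=\{y\in R^m: c(x,y)\le 0\},\qquad S(x)=\{y\in U(x):\langle F(x,y),y-z\rangle\le 0\ \ \forall z\in U(x)\}.$$

The data are maps $F:R^{n+m}\to R^m$ and $c:R^{n+m}\to R^d$ and a continuous function $f:R^{n+m}\to R$. We write $\mathrm{Gr}\,U$ and $\mathrm{Gr}\,S$ for the graphs of $U$ and $S$ over $X$.

To pass to a single level problem, one expresses the condition $y\in S(x)$ as an equation $r(x,y)=0$ and moves the residual $r$ into the objective. The main theorem of Ye, Zhu, and Zhu [11, Thm. 2.6] says that the resulting penalty is exact if $f$ is Lipschitz in $y$, uniformly in $x$, and a multiple of $r(x,y)$ bounds the distance from $y$ to $S(x)$. Their Kuhn–Tucker-type conditions are built on this fact.

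The classical argument is that of Clarke [2, Prop. 2.4.3]; see Ye [9] for extensions and converses. In the bilevel setting, one replaces $y$ by a nearest point $z$ of $S(x)$ and compares $f(x,z)$ with the optimal value. This settles the global assertion at once. At a local solution $(x^*,y^*)$ there is an obstacle. The set $S(x)$ may be far from $y^*$ however close $x$ is to $x^*$, and then the comparison is not available.

In [11] the obstacle is overcome in three steps.

1. The nearest point argument is applied where the distance to $S(x)$ is small [11, Thm. 2.5]. This gives partial calmness in the sense of Ye and Zhu [10].
2. An argument by contradiction along a sequence removes the smallness restriction [11, Prop. 2.2]; compare Burke [1].
3. The distance is replaced by $r$.

Mehlitz, Minchenko, and Zemkoho [6, Lem. 3.4] merge the first and third steps for the value function residual and a locally Lipschitz objective. They quote the second step as [6, Lem. 3.2]. In Dolgopolik's general theory, the second step appears as a division into small and large residuals [3, proof of Thm. 2.12].

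Shorter proofs are known under additional hypotheses that remove the obstacle. If $f$ is Lipschitz in both variables, one can use the distance to $\mathrm{Gr}\,S$, as in [3, Prop. 2.7]. If $S$ is single-valued and continuous, one inequality suffices, as in Kalmoun's recent treatment of strongly monotone lower levels [5, Thm. 8(a)]. Neither argument covers the full theorem (Example 4.1).

We reverse the direction of the comparison. Instead of choosing a point of $S(x)$ and asking whether it is close enough, we exhibit a ball about $y$ that misses $S(x)$. Its radius depends only on the objective and tends to zero as $(x,y)\to(x^*,y^*)$, so the argument stays local whatever $S$ does. The local and global assertions then have the same proof.

Balls whose radius is a difference of objective values divided by a Lipschitz constant are an old device in global optimization, where Evtushenko [4] and Piyavskii [7] used them to discard regions from a search. For global solutions, our argument is Clarke's in contrapositive form. The contribution of this note is the observation that this form, with the neighborhood (4) below, proves the local theorem in full generality with no further step.

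Section 2 contains the theorem and its complete proof, which relies on no earlier result. Section 3 applies the same argument to partial calmness and to powers of the residual. Section 4 gives examples.

## 2. Exact penalization

Norms are Euclidean, and

$$d_{S(x)}(y):=\inf\{\|y-z\|:z\in S(x)\},\qquad \inf\emptyset=+\infty .$$

The following notions are taken from [11].

DEFINITION 2.1. *A function $r:R^{n+m}\to R$ is a* merit function *if it is nonnegative on $\mathrm{Gr}\,U$ and its zeros in $\mathrm{Gr}\,U$ are exactly the points of $\mathrm{Gr}\,S$. It is a* uniform parametric error bound *with modulus $\delta>0$ in $Q\subset\mathrm{Gr}\,U$ if, in addition,*

$$d_{S(x)}(y)\le\delta\, r(x,y)\qquad\forall (x,y)\in Q.\tag{1}$$

DEFINITION 2.2. *The function $f$ is* Lipschitz in $y$ uniformly in $x$ *on $N\subset R^{n+m}$, with constant $L>0$, if*

$$|f(x,z)-f(x,y)|\le L\|z-y\|\qquad\text{whenever } x\in X \text{ and } (x,y),(x,z)\in N.\tag{2}$$

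For a merit function $r$, GBLP is the same problem as

$$\text{RP}\qquad\text{minimize } f(x,y)\qquad\text{subject to } r(x,y)=0,\ (x,y)\in\mathrm{Gr}\,U.$$

The associated penalized problem is

$$\text{RP}_\mu\qquad\text{minimize } f(x,y)+\mu\, r(x,y)\qquad\text{subject to } (x,y)\in\mathrm{Gr}\,U.$$

A point *solves a problem on $W$* if it is a minimizer among the feasible points in $W$. When $W$ is open, such a point is a local solution.

THEOREM 2.3 (Ye, Zhu, and Zhu [11, Thm. 2.6]). *Let $f$ be continuous and let $(x^*,y^*)$ be a local solution of* GBLP. *Suppose that, on some neighborhood of $(x^*,y^*)$, $f$ is Lipschitz in $y$ uniformly in $x$ with constant $L$, and $r$ is a uniform parametric error bound with modulus $\delta$. Then $(x^*,y^*)$ has an open neighborhood $W$ such that*

(a) *for every $\mu\ge\delta L$, the point $(x^*,y^*)$ solves $\mathrm{RP}_\mu$ on $W$;*

(b) *for every $\mu>\delta L$, each solution of $\mathrm{RP}_\mu$ on $W$ solves* RP, *and hence* GBLP, *on $W$.*

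*If $(x^*,y^*)$ is a global solution,* (1) *holds on $\mathrm{Gr}\,U$, and* (2) *holds on $R^{n+m}$, then* (a) *and* (b) *hold with $W=R^{n+m}$.*

*Proof.* Write $f^*=f(x^*,y^*)$. Let $N$ be an open ball about $(x^*,y^*)$, of radius $\varepsilon$, on which the point is optimal and (1) and (2) hold. In the global case take $\varepsilon=\infty$. Put

$$\rho(x,y):=\frac{f^*-f(x,y)}{L},\tag{3}$$

$$W:=\{(x,y)\in N:\ \|(x,y)-(x^*,y^*)\|+\rho(x,y)<\varepsilon\}.\tag{4}$$

The set $W$ contains $(x^*,y^*)$, is open because $f$ is continuous, and equals $R^{n+m}$ if $\varepsilon=\infty$.

Let $(x,y)\in W\cap\mathrm{Gr}\,U$. If $\|z-y\|<\rho(x,y)$, then $(x,z)\in N$ by (4) and the triangle inequality, and

$$f(x,z)\le f(x,y)+L\|z-y\|<f^*$$

by (2) and (3). So $z\notin S(x)$, by optimality on $N$. Thus every point of $S(x)$ is at distance at least $\rho(x,y)$ from $y$, and

$$\rho(x,y)\le d_{S(x)}(y)\le\delta\, r(x,y).\tag{5}$$

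Multiplying by $L$ and rearranging gives

$$f(x,y)+\mu\, r(x,y)\ \ge\ f^*+(\mu-\delta L)\,r(x,y).\tag{6}$$

Since $r(x,y)\ge0$ and $r(x^*,y^*)=0$, this proves (a). If $\mu>\delta L$ and $(x,y)$ solves $\mathrm{RP}_\mu$ on $W$, then the left side of (6) equals $f^*$. Hence $r(x,y)=0$ and $f(x,y)=f^*$, which is the least value of $f$ on $W\cap\mathrm{Gr}\,S$. This proves (b). ∎

*Remark* 2.4. The local assertion in [11] has the threshold $\delta\mu^*$ for some $\mu^*>0$. The choice $\mu^*=L$ is recorded in [11, Rem. 2.7] for continuous $r$, and the proof above gives it without that assumption.

The local converse in [11] concerns minimizers with respect to the neighborhood on which $(x^*,y^*)$ solves the penalized problem (see the proof of [11, Prop. 2.2]). The particular choice (4) is no restriction here. Inequality (6) is just the statement that $(x^*,y^*)$ solves $\mathrm{RP}_{\delta L}$ on $W$, so the proof of (b) applies to every open neighborhood with that property.

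*Remark* 2.5. The sets $S(x)$ need not be closed, and their description by a variational inequality was not used. Continuity of $f$ served only to make $W$ open. If $f$ is merely lower semicontinuous at $(x^*,y^*)$, that point is still interior to $W$, and the theorem holds with the interior of $W$ in place of $W$.

## 3. Partial calmness and powers of error bounds

Partial calmness of RP at $(x^*,y^*)$ means that, for some $\mu>0$, the inequality $f+\mu r\ge f^*$ holds at all nearby points of $\mathrm{Gr}\,U$ at which $r$ is small. Under the hypotheses of Theorem 2.3 it is now a consequence of (a), rather than a step toward it. Moreover, the first inequality in (5) was obtained without using $r$. It reads

$$f(x,y)+L\,d_{S(x)}(y)\ge f^*\qquad\forall (x,y)\in W\cap\mathrm{Gr}\,U,$$

and so contains the partial calmness assertion of [11, Thm. 2.5].

For powers of $r$, only the radius of the ball changes.

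PROPOSITION 3.1. *Let $f$ be continuous, and let $(x^*,y^*)$ solve* GBLP *on an open ball $N$ centered at that point. Let $r$ be a uniform parametric error bound with modulus $\delta$ in $N\cap\mathrm{Gr}\,U$. Suppose that, for some $q>0$ and $L>0$,*

$$f(x,z)\le f(x,y)+L\|z-y\|^q\qquad\forall (x,y)\in N\cap\mathrm{Gr}\,U,\ \ (x,z)\in N\cap\mathrm{Gr}\,S.\tag{7}$$

*Then* (a) *and* (b) *hold on an open neighborhood $W$ of $(x^*,y^*)$, with the penalty $r^q$ in place of $r$ and the threshold $\delta^qL$ in place of $\delta L$.*

*Proof.* Define $W$ by (4), with $\varepsilon$ the radius of $N$ and $\rho:=(\max\{f^*-f,0\}/L)^{1/q}$. Let $(x,y)\in W\cap\mathrm{Gr}\,U$. If some $z\in S(x)$ satisfied $\|z-y\|<\rho(x,y)$, then $\rho(x,y)>0$ and $(x,z)\in N$. By (7) we would have

$$f(x,z)<f(x,y)+L\rho(x,y)^q=f^*,$$

contrary to optimality. Hence (5) holds, and $f^*-f\le L\rho^q\le\delta^qL\,r^q$ on $W\cap\mathrm{Gr}\,U$. This gives (6) for the new penalty and threshold, and (a) and (b) follow as before. ∎

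For $q=2$ this is the squared penalty result [11, Thm. 2.9], provided that the neighborhoods $N(y)$ in the Hölder condition [11, Def. 2.8] are understood to have a common radius.

## 4. Examples

The first example satisfies the local hypotheses of Theorem 2.3, but both shortcuts mentioned in section 1 fail for it. Its lower level is that of [6, Ex. 4.5].

*Example* 4.1. Let $X=R$, $U(x)=[0,1]$, and $F(x,y)=-x^2$. Then $S(0)=[0,1]$ and $S(x)=\{1\}$ for $x\ne0$. Take

$$f(x,y)=-\sqrt{|x|},\qquad r(x,y)=d_{S(x)}(y).$$

The origin solves GBLP on the open unit ball $N$, with $f^*=0$, and (1) and (2) hold with $\delta=L=1$.

For $x\ne0$, projection onto $S(x)$ leads to $(x,1)$, where $f(x,1)<f^*$. So the nearest point comparison is false. The distance to $\mathrm{Gr}\,S$ is not an exact penalty either: at $(x,0)$ with $|x|\le1$ it equals $|x|$, and for each $\mu$ we have $-\sqrt{|x|}+\mu|x|<0$ for small $x\neq 0$.

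Formula (4) gives

$$W=\{(x,y):\|(x,y)\|+\sqrt{|x|}<1\}.$$

On $W\cap\mathrm{Gr}\,U$ one has $f+r=1-y-\sqrt{|x|}>0$ for $x\ne0$ and $f+r=0$ for $x=0$, as the theorem asserts. The passage from $N$ to a smaller neighborhood is necessary. Indeed, for $0<t<\min\{1,1/\mu\}$ the point $(t^2,1-t^2)$ lies in $N\cap\mathrm{Gr}\,U$ and has penalized value $-t+\mu t^2<0$.

The next example shows that the thresholds in (a) and (b) cannot be improved.

*Example* 4.2. Let $X=R$, $U(x)=R$, and $F(x,y)=y$, so that $S(x)=\{0\}$. With $f=-L|y|$ and $r=|y|/\delta$, the penalized objective is $(\mu/\delta-L)|y|$. On every neighborhood of the origin, (a) fails for $\mu<\delta L$ and (b) fails for $\mu=\delta L$.

Finally, (b) cannot be extended from minimizers over $W$ to all local minimizers lying in $W$. Infeasible local minimizers of exact penalties are a known phenomenon; see Scholtes and Stöhr [8] and, for the gap function, Kalmoun [5].

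*Example* 4.3. Keep the lower level of Example 4.2 and let $f=0$. Put $r(x,0)=0$ and $r(x,y)=2^{\lceil\log_2|y|\rceil}$ for $y\ne0$. Since $r(x,y)\ge|y|$, the hypotheses of Theorem 2.3 hold globally with $\delta=L=1$. The function $r$ is constant near each point $(0,3\cdot2^{-k})$, $k=1,2,\dots$. These points are therefore local minimizers of $\mathrm{RP}_\mu$ for every $\mu$. They converge to the origin, and none is feasible for GBLP.
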